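# A Short Proof of Attitude Synchronization on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pereira and Dimarogonas introduced distributed torque laws that align one body-fixed axis of each rigid body in a fixed, connected, undirected network. The laws combine damping with the gradient of strictly increasing distance functions on the sphere. Their main results are that *i)* on any such network, the axes synchronize if the initial energy is below an explicit threshold; and *ii)* on a tree a larger threshold suffices, which covers almost all initial conditions if every distance function is unbounded near antipodal pairs. We give a short, self-contained proof of both results. Its main step is that a body with bounded angular momentum cannot receive a nearly constant, nonzero torque over arbitrarily long intervals. This step treats agents with two and with three torques together, and it removes the assumption that a two-torque agent synchronizes a principal axis. The proof also gives a larger threshold in *i)*.

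## I. Introduction

Many tasks for a team of rigid bodies, such as pointing the instruments of several satellites, require agreement on one direction only. This is called *incomplete* attitude synchronization. Its configuration space is a product of spheres, whereas *complete* synchronization takes place on a product of rotation groups.

For the complete problem, control laws that need no common reference attitude are obtained in [2] by energy shaping. In [3], the distance between neighbors is reshaped so as to destabilize unwanted equilibria. In [4], synchronization on trees is achieved without velocity measurements. Convergence is proved there by repeated use of Barbalat's lemma and a rank property of an incidence-type matrix.

For the incomplete problem, velocity-controlled agents are studied in [5]. In [6], a class of such protocols is shown to synchronize almost globally on every connected graph, and in [7] a short proof is given for convex increasing interactions. These results concern first-order gradient flows and do not cover rigid-body dynamics. In [8], the spin axis of a single rigid body is stabilized with two torques. In [1], Pereira and Dimarogonas treat networks of torque-controlled rigid bodies. They prove local synchronization on connected graphs and, for suitable distance functions, almost global synchronization on trees. An agent may use only two torques if its chosen axis is principal. Theirs is the only proof of these theorems known to us.

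We keep the controllers and the energy function of [1], and shorten the argument in two places.

- **Convergence to a balance of torques.** In [1], this requires a bound on the second derivative of the angular velocity, further applications of Barbalat's lemma, and a separate analysis of Euler's equations for two-torque agents. We replace all three by one integration of the angular momentum (Proposition 2).
- **From balance to synchronization.** For general graphs, [1] constructs an enclosing cone, selects an extremal agent, and proceeds by induction through the graph. An extremal agent and induction are also used in [6, Prop. 12]. We add up the balance equations instead (Proposition 6).

The resulting proof needs neither principal axes nor second derivatives of the distance functions. It does not invoke any result of [1].

The devices we use have precedents. That the derivative of a bounded quantity has zero long-time average is the idea behind the virial theorem [9]. The sum in Proposition 6 amounts to moving all agents towards a common pole, a perturbation applied to the Hessian in [6], [7]. The sum in Proposition 3 is the usual reason why the incidence matrix of a tree has full column rank.

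Sections II and III fix the notation and the problem. Section IV describes the controllers and proves convergence to a balance of torques. Sections V and VI deduce the theorems for trees and for connected graphs, and Section VII compares thresholds on an example.

## II. Notation

The unit sphere of $\mathbb R^3$ is $\mathcal S^2$. For $a\in\mathbb R^3$, the matrix $S(a)$ is defined by $S(a)b=a\times b$. For $a\in\mathcal S^2$, we write $\Pi(a)=I-aa^T$. A *limit point* of a function $y(t)$ is the limit of a sequence $y(t_m)$ with $t_m\to\infty$.

## III. Problem Statement

The agents are the $N\ge2$ vertices of a fixed, connected, undirected graph with edge set $\mathcal E$. The neighbors of agent $i$ form the set $\mathcal N_i$. Agent $i$ has attitude $R_i\in SO(3)$, body angular velocity $\omega_i$, inertia matrix $J_i=J_i^T>0$ and body torque $T_i$, with

$$
\dot R_i=R_iS(\omega_i),\qquad J_i\dot\omega_i=-\omega_i\times J_i\omega_i+T_i. \tag{III.1}
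$$

It carries an arbitrary body-fixed axis $\bar n_i\in\mathcal S^2$. In the inertial frame, this axis is $n_i=R_i\bar n_i$ and the angular momentum is $h_i=R_iJ_i\omega_i$. By (III.1),

$$
\dot n_i=R_i(\omega_i\times\bar n_i),\qquad \dot h_i=R_iT_i. \tag{III.2}
$$

We write $x=(R_i,\omega_i)_{i=1}^N$ for the state, $\omega=(\omega_i)_{i=1}^N$ for the velocities, and $n=(n_i)_{i=1}^N$ for the *configuration*.

**Definition 1.** A configuration is *synchronized* if $n_1=\dots=n_N$. A solution *synchronizes* if $n_i(t)-n_j(t)\to0$ for all $i,j$.

By compactness, a solution synchronizes if every limit point of $n(t)$ is synchronized.

**Problem 1.** Find torques $T_i$, depending only on the measurements $\omega_i$ and $R_i^Tn_j$ for $j\in\mathcal N_i$, and explicit sets of initial states from which the solutions synchronize.

## IV. Proposed Solution

### A. Preliminaries

The *radius* $\rho$ of the graph is the least integer such that some vertex, called a center, is within $\rho$ edges of every vertex. Thus $1\le\rho\le N-1$.

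Besides the existence and continuation of solutions for continuous vector fields, we use two textbook facts. The angle between unit vectors satisfies the triangle inequality. A nonnegative, uniformly continuous function on $[0,\infty)$ with finite integral tends to zero (Barbalat's lemma [10, Lemma 8.2]).

### B. Distance in $\mathcal S^2$

**Definition 2.** A *distance function* is a function $f\in C^1((0,2))$ such that $f'>0$, $f(0^+)=0$, and $f'$ is bounded near $0$. We set $f(0)=0$ and $f(2)=f(2^-)\in(0,\infty]$. We write $f\in\mathcal P^0$ if $f(2)<\infty$ and $f'(s)\sqrt{2-s}\to0$ as $s\to2^-$.

Every function admitted in [1] is of this kind. Assign a distance function $f_{ij}=f_{ji}$ to each edge, and put

$$
s_{ij}=1-n_i\cdot n_j,\qquad D(n)=\sum_{\{i,j\}\in\mathcal E}f_{ij}(s_{ij}),\qquad d^{\min}=\min_{\{i,j\}\in\mathcal E}f_{ij}(2).
$$

The *coupling torque* on agent $i$ is

$$
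\tau_i(n)=\sum_{j\in\mathcal N_i}w_{ij}\,n_i\times n_j,\qquad w_{ij}=f_{ij}'(s_{ij}). \tag{IV.1}
$$

When $s_{ij}\in\{0,2\}$ the cross product vanishes, and we set $w_{ij}=1$. Hence $w_{ij}=w_{ji}>0$ in all cases.

For $0<s_{ij}<2$, the term of (IV.1) indexed by $j$ has norm $f_{ij}'(s_{ij})\sqrt{s_{ij}(2-s_{ij})}$. By Definition 2, each $\tau_i$ is therefore continuous on the open set

$$
\Omega=\{n:\ s_{ij}<2\text{ on every edge with }f_{ij}\notin\mathcal P^0\}.
$$

Along a motion in $\Omega$,

$$
\frac{d}{dt}f_{ij}(s_{ij})=-(R_i\omega_i-R_j\omega_j)\cdot(w_{ij}\,n_i\times n_j). \tag{IV.2}
$$

For $0<s_{ij}<2$ this is the chain rule. At a time $t_0$ with $s_{ij}(t_0)=s_0\in\{0,2\}$, both sides vanish. Indeed, $|s_{ij}-s_0|=\frac12\|n_i\mp n_j\|^2=O((t-t_0)^2)$, and integrating the bounds on $f_{ij}'$ gives $f_{ij}(s)-f_{ij}(s_0)=o(|s-s_0|^{1/2})$.

**Definition 3.** A configuration $n\in\Omega$ is *balanced* if $\tau_i(n)=0$ for all $i$.

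### C. Solution to Problem 1

Each agent chooses either $P_i=I$ (full torque) or $P_i=\Pi(\bar n_i)$ (constrained torque), and applies

$$
T_i=R_i^T\tau_i(n)-\gamma_i(\omega_i)P_i\omega_i. \tag{IV.3}
$$

The gain $\gamma_i:\mathbb R^3\to[0,\infty)$ is continuous, and positive wherever $P_i\omega_i\ne0$.

Since $R_i^T(n_i\times n_j)=\bar n_i\times R_i^Tn_j$ and $s_{ij}=1-\bar n_i\cdot R_i^Tn_j$, the law uses only the measurements allowed in Problem 1. For a constrained agent, $T_i$ is orthogonal to $\bar n_i$.

From now on, a *solution* is any maximal solution of (III.1) and (IV.3) with configuration in $\Omega$. We do not need uniqueness.

**Remark 1.** The laws of [1] are obtained with $\gamma_i(\omega_i)=\sigma(\|\omega_i\|)$ or $\gamma_i(\omega_i)=\sigma(\|P_i\omega_i\|)$. The sign in (IV.1) is the one given by the gradient definition of the edge error in [1]. We have made explicit two hypotheses that the proofs in [1] also use: the graph is connected, and $\sigma(r)>0$ for $r>0$. Without connectivity, or with $\sigma\equiv0$, synchronization fails in general.

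### D. Lyapunov Function

As in [1], consider the energy

$$
V(x)=D(n)+\frac12\sum_i\omega_i\cdot J_i\omega_i .
$$

Summing (IV.2) over the edges gives $\dot D=-\sum_i\omega_i\cdot R_i^T\tau_i$. By (III.1), the kinetic energy has derivative $\sum_i\omega_i\cdot T_i$. Therefore

$$
\dot V=-W(\omega),\qquad W(\omega)=\sum_i\gamma_i(\omega_i)\|P_i\omega_i\|^2\ge0. \tag{IV.4}
$$

### E. Full and Constrained Torque

The next proposition contains all of the dynamics, for both kinds of agent.

**Proposition 2.** *Suppose that $V(x(0))<d^{\min}$, or that every $f_{ij}\in\mathcal P^0$. Then the solution exists for all $t\ge0$, $\omega$ is bounded, and*

$$
P_i\omega_i(t)\to0,\qquad \tau_i(n(t))\to0\qquad\text{for all }i.
$$

*Every limit point $n^*$ of $n(t)$ is balanced and satisfies $D(n^*)\le V(x(0))$.*

*Proof.* By (IV.4), the solution stays in the compact set $K=\{x:V(x)\le V(x(0))\}$. Every state in $K$ has its configuration in $\Omega$. Under the first hypothesis this is because an edge with $s_{ij}=2$ contributes at least $d^{\min}$ to $V$. Under the second, $\Omega=(\mathcal S^2)^N$. The vector field is thus continuous and bounded on $K$, so the solution exists for all $t\ge0$ and is Lipschitz in $t$.

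It follows that $W(\omega(t))$ is uniformly continuous. Its integral is at most $V(x(0))$, so it tends to zero. Hence $W$ vanishes at every limit point of the bounded function $\omega(t)$, which gives $P_i\omega_i\to0$. For either choice of $P_i$ we have $\omega_i\times\bar n_i=(P_i\omega_i)\times\bar n_i$. So (III.2) and (IV.3) yield

$$
\dot n_i\to0,\qquad \dot h_i-\tau_i(n)\to0. \tag{IV.5}
$$

Let $n(t_m)\to n^*$ with $t_m\to\infty$. Since $K$ is compact, $n^*\in\Omega$ and $D(n^*)\le V(x(0))$. Fix $L>0$. By the first limit in (IV.5), $n(t_m+t)\to n^*$ uniformly for $t\in[0,L]$. Integrating the second limit over $[t_m,t_m+L]$, and using the continuity of $\tau_i$, we obtain

$$
h_i(t_m+L)-h_i(t_m)\longrightarrow L\,\tau_i(n^*).
$$

Hence $L\|\tau_i(n^*)\|\le2\max_K\|h_i\|$ for every $L>0$, and so $\tau_i(n^*)=0$. As this holds at every limit point, $\tau_i(n(t))\to0$. ∎

In the notation of [1], the conclusion $\tau_i\to0$ for all $i$ reads $(B\otimes I)\mathbf e\to0$. The proof uses no relation between $\bar n_i$ and $J_i$. It remains to identify the balanced configurations of low energy.

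## V. Tree Graphs

**Proposition 3.** *On a tree, a balanced configuration satisfies $n_i=\pm n_j$ on every edge.*

*Proof.* Delete the edge $\{i,j\}$, and let $A$ be the component containing $i$. In the sum of (IV.1) over $A$, the two terms of each edge inside $A$ cancel. This leaves $0=\sum_{l\in A}\tau_l=w_{ij}\,n_i\times n_j$. ∎

**Theorem 4.** *Let the graph be a tree, and consider the system (III.1) under the law (IV.3). Every solution with $V(x(0))<d^{\min}$ synchronizes and satisfies the conclusions of Proposition 2. If $f_{ij}(2)=\infty$ on every edge, this applies to almost all initial conditions.*

*Proof.* By Proposition 2, a limit point $n^*$ is balanced and has $D(n^*)<d^{\min}$. No two neighbors are then antipodal, so $n^*$ is synchronized by Proposition 3.

If $f_{ij}(2)=\infty$ on every edge, then $d^{\min}=\infty$. The energy condition then fails only when $n_i(0)=-n_j(0)$ on some edge. These initial conditions form a finite union of submanifolds of codimension two, which has measure zero. ∎

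The companion theorem of [1] for higher energies follows in the same way.

**Theorem 5.** *Let the graph be a tree, let every $f_{ij}\in\mathcal P^0$, and consider the system (III.1) under the law (IV.3). Along any solution and on each edge, $s_{ij}(t)$ converges to $0$ or to $2$. If $V(x(0))<p\,d^{\min}$ for a positive integer $p$, the limit is $2$ on at most $p-1$ edges.*

*Proof.* By Propositions 2 and 3, the limit points of $s_{ij}(t)$ lie in $\{0,2\}$. If both occurred, then $1$ would be a limit point too, by continuity. So $s_{ij}(t)$ converges. If the limit is $2$ on $q$ edges, any limit point $n^*$ gives $q\,d^{\min}\le D(n^*)\le V(x(0))<p\,d^{\min}$. ∎

## VI. Non-Tree Graphs

A graph with cycles can have further balanced configurations. As is known from [1], [6], none of them fits in an open hemisphere. One sum shows this.

**Proposition 6.** *Let $n$ be a balanced configuration on a connected graph. If some $\mu\in\mathcal S^2$ satisfies $\mu\cdot n_i>0$ for all $i$, then $n$ is synchronized.*

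*Proof.* The equation $\tau_i=0$ says that $\sum_{j\in\mathcal N_i}w_{ij}n_j$ is a multiple of $n_i$. Hence

$$
\sum_{j\in\mathcal N_i}w_{ij}(n_i-n_j)=c_in_i,\qquad c_i=\sum_{j\in\mathcal N_i}w_{ij}s_{ij}\ge0,
$$

where $c_i$ is found by taking the inner product with $n_i$. The left-hand sides add up to zero, because $w_{ij}=w_{ji}$. Thus $\sum_ic_i\,(\mu\cdot n_i)=0$, which forces every $c_i$ to vanish. So $s_{ij}=0$ on every edge. ∎

Define the threshold

$$
d^\circ=\min_{\{i,j\}\in\mathcal E}f_{ij}\Big(1-\cos\frac{\pi}{2\rho}\Big).
$$

Since the $f_{ij}$ are strictly increasing, $0<d^\circ<d^{\min}$.

**Theorem 7.** *Let the graph be connected, and consider the system (III.1) under the law (IV.3). Every solution with $V(x(0))<d^\circ$ synchronizes and satisfies the conclusions of Proposition 2. Moreover, the set of synchronized states at rest is Lyapunov stable.*

*Proof.* By Proposition 2, a limit point $n^*$ is balanced and has $D(n^*)<d^\circ$. In $n^*$, the angle between any two neighbors is therefore less than $\pi/(2\rho)$. Let $k$ be a center of the graph. By the triangle inequality, every $n_i^*$ makes an angle less than $\pi/2$ with $n_k^*$. Proposition 6 with $\mu=n_k^*$ shows that $n^*$ is synchronized.

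The synchronized states at rest form the zero set of $V$. This set is stable because $V$ is continuous near it, has compact sublevel sets, and does not increase along solutions. ∎

**Remark 8.** The corresponding theorem of [1] assumes $V(x(0))<d^\star$, where

$$
d^\star=\min_{\{i,j\}\in\mathcal E}f_{ij}\Big(1-\cos\frac{\pi}{3(N-1)}\Big).
$$

Since $2\rho<3(N-1)$, we have $d^\star<d^\circ$. Theorem 7 therefore contains that theorem.

## VII. Example

The network simulated in [1] is a ring of ten agents with the additional edge $\{1,6\}$. Its radius is $3$. In terms of the angle $\theta$ between neighbors, the distance is $10\tan^2(\theta/2)$ on the additional edge and $5(1-\cos\theta)=10\sin^2(\theta/2)$ on the others. Hence

$$
d^\star=5\Big(1-\cos\frac{\pi}{27}\Big)\approx0.034,\qquad d^\circ=5\Big(1-\cos\frac{\pi}{6}\Big)\approx0.67 .
$$

Theorem 7 thus allows about twenty times as much initial energy. It also allows all ten agents to use constrained torque, whatever their axes and inertia matrices.

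## VIII. Conclusions

The synchronization theorems of [1] follow from three observations. Dissipation makes the velocity of each axis tend to zero. Bounded angular momentum then forces every limiting configuration to be balanced. Finally, below the stated energy thresholds, a sum of the balance equations shows that such a configuration is synchronized.

As in [1], synchronization means that the differences $n_i-n_j$ tend to zero. We do not claim that the common direction converges in the inertial frame. We have also not revisited the description in [1] of coplanar equilibria on special graphs with cycles.

## Appendix: Residual Spin

This appendix is not needed for the theorems above. Proposition 2 allows a constrained agent to keep spinning about $\bar n_i$. We show that this can happen only for a principal axis. The mechanism is related to the one in [11], where a single suitably oriented torque brings an asymmetric body to rest.

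**Proposition 9.** *Under the hypotheses of Proposition 2, if $\bar n_i$ is not an eigenvector of $J_i$, then $\omega_i(t)\to0$.*

*Proof.* Put $b=\bar n_i\times J_i\bar n_i\ne0$ and $a(t)=\bar n_i\cdot\omega_i(t)$. By Proposition 2, $a$ is bounded, $\omega_i=a\bar n_i+o(1)$ and $T_i\to0$. Since $b\cdot J_i\bar n_i=0$, we have $b\cdot J_i\omega_i\to0$. On the other hand, (III.1) gives

$$
\frac{d}{dt}(b\cdot J_i\omega_i)=-a^2\|b\|^2+o(1).
$$

Integrating, we find $\int_t^{t+1}a^2\to0$. Since $a$ is Lipschitz, $a\to0$. ∎
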